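# Active Covering Without Lookahead

Claude

*Autonomous unpublished manuscript*

## Abstract

In active covering, a learner must query every positive example in an i.i.d. pool of size $n$. It is charged for the queries it makes beyond those of an oracle that knows the support of the positives. Given a prior, the best learner solves an exponentially large dynamic program, and related Bayesian search problems are hard to approximate within polynomial factors. We show that the best *rate* needs no lookahead. Our learner queries the most likely positive if it is likely enough. Otherwise it draws a labeling from the posterior and queries the first unqueried positive in that labeling. For every prior, its expected number of negative queries is within $O(\log^2 n)$ of any nondecreasing rate achieved by any learner, and within $O(\log n)$ of any polynomial rate. The same holds for the excess query cost with overlapping classes, if the overlap is bounded and a priori independent of the support. These factors do not depend on the dimension, geometry or entropy of the prior. In contrast, explore-then-commit can lose a polynomial factor even with exact posterior probabilities. We also give guarantees for misspecified priors and positive outliers.

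## 1. Introduction

In document review, fraud investigation and compound screening, the purpose of labeling is often to retrieve all of the positives. H. Jiang and Rostamizadeh (2021) formalized this task as *active covering*. For regular supports in $\mathbb R^D$, they bounded the excess query cost of a nearest-neighbor Explore-then-Commit learner by $\widetilde O(n^{(D-1)/D})$. They left lower-dimensional structure and soft boundaries open, and gave no guarantee for outliers.

One could design a new learner for each new kind of structure. We ask whether a single rule can turn *any* model of the data into a learner with the best rate for that model.

The known results are discouraging. The Bayes-optimal policy for active search plans over all future answers, and truncating the lookahead can be arbitrarily harmful (Garnett et al., 2012). Finding a prescribed number of positives is hard to approximate within $\Omega(n^{0.16})$ (S. Jiang et al., 2019). General greedy guarantees lose the logarithm of the number of possible labelings (Sabato et al., 2013), which is a power of $n$ in nonparametric problems.

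Two features of active covering get around these obstacles. The pool is i.i.d., so each of its prefixes is a smaller instance of the same problem. The goal is to find *all* positives, so a finished prefix is fully labeled, including the points that were never queried. We use these facts to charge each wasted query of a myopic learner to the optimal learner on a prefix. The algorithm never computes these optimal learners.

Our contributions are the following.

- In Section 2, we set up active covering with a prior. We show that explore-then-commit with exact posterior scores is polynomially suboptimal for every initial sample size.
- In Section 3, we prove the main result: a posterior sampling learner attains the optimal rate up to logarithmic factors. We extend this to misspecified priors. We also show that no learner based on posterior samples can compete with the optimum at the single pool size $n$.
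- In Section 4, we give a guarantee for budgeted search with positive outliers, using only posterior marginals.

All proofs are in the Appendix.

## 2. Active Covering with a Prior

### 2.1 Theoretical Setup

Example $i\in[n]$ has a feature $X_i$ in an arbitrary space, a hidden bit $s_i$ saying whether it lies in the support of the positives, and a hidden coin $\xi_i\in\{0,1\}$. Its label is $Y_i=s_i\xi_i$. Write $S=\{i:s_i=1\}$. A learner sees $X=(X_1,\dots,X_n)$ and queries distinct labels one at a time. The *prior* is the joint law of all these variables.

**Assumption 1.** The triples $(X_i,s_i,\xi_i)$ are exchangeable.

This holds whenever a distribution is drawn at random and the pool is sampled i.i.d. from it. It also holds for any prior on the labels of a fixed pool, once the pool is shuffled. A *pool of size $m$* means the first $m$ examples.

The next assumption limits the overlap between the classes.

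**Assumption 2.** For a known $\lambda\in(0,1]$ and every $i$, we have $\Pr(\xi_i=1\mid X,S,(\xi_j)_{j\ne i})\ge\lambda$.

The last assumption is used only to simplify one term of the main bound.

**Assumption 3.** Given $X$, the vector $\xi$ is independent of $S$.

There are two principal cases.

*Counting negative queries.* For any exchangeable law of the pairs $(X_i,Y_i)$, take $s_i=Y_i$ and $\xi_i=1$. All three assumptions hold with $\lambda=1$. Arbitrary label noise, soft boundaries and unbounded supports are allowed.

*Overlapping classes.* In the model of H. Jiang and Rostamizadeh, positives have probability $p$ and density at least $\lambda_0$ on their support $\mathcal X_+$, and negatives have density at most $\lambda_1$. Take $s_i=\mathbb 1[X_i\in\mathcal X_+]$. Every prior on such distributions satisfies Assumptions 1 and 2 with
$$\lambda=\frac{p\lambda_0}{p\lambda_0+(1-p)\lambda_1}.$$
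Assumption 3 holds if $\Pr(Y=1\mid x)=g(x)\mathbb 1[x\in\mathcal X_+]$, where $g\ge\lambda$ is known or is drawn independently of the pair consisting of $\mathcal X_+$ and the feature distribution.

### 2.2 Optimal Learner and Excess Query Cost

Let $Q$ be the time at which the learner queries its last positive, with $Q=0$ if there is none. As in the original formulation, the learner need not recognize this time.

**Definition 1.** The *excess query cost* is $C=Q-|S|$. The *waste* $W$ is the number of points outside $S$ among the first $Q$ queries.

Always $C\le W$. When $\lambda=1$, both equal the number of negative queries. When $\lambda<1$, the learner cannot observe which of its queries were wasted.

Let $\mathrm{OPT}(m)$ be the least value of $\mathbb E[C]$ over all learners on a pool of size $m$. A deterministic learner attains it, by backward induction. Throughout, we write
$$R(m)=\mathrm{OPT}(m)+\frac2\lambda,\qquad \Phi=\sum_{m=1}^n\frac{R(m)}m,\qquad L=1+\lfloor\log_2n\rfloor,$$
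and $H=H(S\mid X)$ for the conditional entropy in nats.

### 2.3 Greedy Learner

The *greedy learner* queries a uniform random sample of $m_0\ge0$ examples. After that it always queries an example with the largest posterior probability of being positive. This is Explore-then-Commit with the nearest-neighbor score replaced by the exact posterior.

**Theorem 1 (Lower bound for the greedy learner).** For infinitely many $n$ there is an i.i.d. mixture prior with $\lambda=1$ such that $\max_{m\le n}R(m)=\widetilde O(n^{1/4})$, while the greedy learner has $\mathbb E[C]=\widetilde\Omega(n^{1/2})$ for every $m_0$.

| Learner | Benchmark | Worst ratio over priors |
|---|---|---|
| Greedy, any initial sample | $\max_{m\le n}R(m)$ | $\widetilde\Omega(n^{1/4})$ |
| Algorithm 1 | $\max_{m\le n}R(m)$ | $O(\log^2n)$ |
| Algorithm 1 | any polynomial rate bounding $R$ | $O(\log n)$ |
| Any learner using polynomially many posterior draws | $R(n)$ | $\Omega(n^{1/10})$ |

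**Table 1.** Results under Assumptions 1–3, for constant $\lambda$.

## 3. First-Positive Sampling Learner

Below, the *posterior* is the law of $Y$ given $X$ and the labels observed so far, and $p_i$ is the posterior probability that $Y_i=1$.

> **Algorithm 1: First-Positive Sampling**
>
> **Inputs:** pool $X$, prior, $\lambda$.
>
> Repeat until all positives have been queried:
>
> 1. *Greedy step.* If some unqueried $i$ has $p_i\ge\lambda/2$, query any such $i$.
> 2. *Sampling step.* Otherwise, draw $Y'$ from the posterior, conditioned on having an unqueried positive. Query the smallest unqueried index $i$ with $Y'_i=1$.

The analysis has three parts. We first bound the queries on which the learner misjudges membership in $S$ by the entropy $H$, and bound $H$ by the optimal cost. We then extract from the optimal learners two small sets of points that we can afford to query. Finally, we show that sampling steps land in these sets, or in $S$, often enough.

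Call a query a *mistake* if it is a greedy step outside $S$ or a sampling step inside $S$. Let $M$ be the number of mistakes.

**Lemma 1 (Mistakes).** Under Assumption 2, $\mathbb E[M]\le6H/\lambda$.

A learner that wastes few queries provides a short description of $S$.

**Lemma 2 (Entropy).** Under Assumptions 2 and 3, $H\le L\,R(n)$.

The next lemma assigns a grade to each example $i$. The grade is $0$ if the optimal learner on the first $i$ examples queries $i$ before it has found all the other positives. Otherwise the grade records, on a logarithmic scale, how much later it queries $i$.

**Lemma 3 (Grades).** Under Assumptions 1 and 2, there are a random seed $\omega$, independent of the data, and grades $\kappa_1,\dots,\kappa_n\in\{0,\dots,L\}$ with the following properties. Each $\kappa_i$ is a function of $(\omega,X,Y_1,\dots,Y_{i-1})$. The sets
$$A_0=\{i:\kappa_i=0,\ s_i=0\},\qquad A_1=\{i:\kappa_i\ge1,\text{ and some }j\ge i\text{ has }Y_j=1,\ \kappa_j=\kappa_i\}$$
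satisfy $\mathbb E|A_0|\le\Phi$ and $\mathbb E|A_1|\le3\Phi$.

This is why the algorithm takes the *first* positive of the draw. The queried index $I$ and the true first unqueried positive $J$ are conditionally i.i.d., so $I\le J$ at least half of the time. In that case every unqueried label before $J$ is zero. The grades of $I$ and $J$ can then be computed from the observed labels alone. If they agree, then $I\in S\cup A_0\cup A_1$.

**Theorem 2 (Excess query cost of Algorithm 1).** For every prior satisfying Assumptions 1 and 2,
$$\mathbb E[C]\le\mathbb E[W]\le\frac{24H}{\lambda}+16L\sum_{m=1}^n\frac{\mathrm{OPT}(m)+2/\lambda}{m}.$$

**Corollary 1 (Optimal rates for every prior).** Under Assumptions 1–3, Algorithm 1 satisfies
$$\mathbb E[C]\le\Big(\frac{24L}{\lambda}+16L^2\Big)\max_{m\le n}R(m).$$
If $R(m)\le c_0m^\beta$ for all $m\le n$ and some $\beta\in(0,1]$, then $\mathbb E[C]\le(24/\lambda+16/\beta)\,L\,c_0n^\beta$.

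So for any such prior on which Explore-then-Commit has rate $\widetilde O(n^{(D-1)/D})$, Algorithm 1 does too. If a manifold, a smooth boundary or any other structure in the prior lets *some* learner do better, Algorithm 1 obtains the better exponent.

**Remark 1 (Dependent overlap).** Without Assumption 3, apply Lemma 2 to the prior with every coin set to $1$. This gives $H\le L(\mathrm{OPT}^\circ(n)+2)$, where $\mathrm{OPT}^\circ$ is the optimal cost when labels reveal membership in $S$. Theorem 2 then compares Algorithm 1 with the larger of the optimal rates with and without overlap.

**Remark 2 (Computation).** A posterior sampler suffices. The proofs use only that a greedy step has $p_i\ge\lambda/4$, and that all unqueried points have $p_i\le\lambda/2$ at a sampling step. Estimate the $p_i$ from $O(L/\lambda)$ draws per step and use the cutoff $3\lambda/8$. By a Chernoff bound, both properties hold throughout with probability at least $1-1/n$, so the bound in Theorem 2 grows by at most $1$.

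The conditioning in a sampling step can be done by rejection. If a positive remains with posterior probability $u$, this takes $1/u$ draws on average and is needed with probability $u$. The expected number of draws up to time $Q$ is therefore $O(nL/\lambda)$.

**Remark 3 (Worst-case guarantees).** Take a finite family of distributions such that every prior on it satisfies Assumptions 2 and 3. For each prior, $\mathrm{OPT}(m)$ is at most the minimax cost of the family. Apply the minimax theorem to the convex hull of the cost vectors of Algorithm 1, as its input prior varies. It shows that a suitable random choice of input prior meets the first bound of Corollary 1 on every member of the family, up to an additive $1$, with minimax costs in place of $\mathrm{OPT}$.

The prior need not be correct. It is enough that it gives some weight to a correct model.

**Theorem 3 (Misspecified prior).** Let the data come from a prior $\nu$ satisfying Assumptions 1 and 2, and define $H$ and $\Phi$ with respect to $\nu$. Run Algorithm 1 with the prior $\gamma\nu+(1-\gamma)\nu'$, where $\gamma\in(0,1]$ and $\nu'$ is arbitrary. For $\delta\in(0,1)$, with probability at least $1-\delta$,
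$$C\le\frac{5}{\gamma\delta^2}\left(\frac{24\,(H+\ln(1/\gamma))}{\lambda}+16L\Phi\right).$$

One may thus mix countably many models, for instance over intrinsic dimensions, smoothness levels and embeddings. For each model that satisfies Assumptions 1–3, the resulting single learner attains that model's optimal rate in probability, up to logarithmic factors.

Finally, the smaller pool sizes in our benchmark cannot be dropped. Call a learner *sample-based* if its only access to the prior is through independent draws from the current posterior.

**Theorem 4 (Lower bound at a single pool size).** Let $k$ be a sufficiently large power of two and $n=k^{10}$. For every sample-based learner that makes at most $2^k$ draws, there is an i.i.d. mixture prior with $\lambda=1$ on which $\mathbb E[C]\ge c\,n^{1/10}R(n)$. Here $c>0$ is an absolute constant.

## 4. Probability Matching Learner

If a few positives are scattered unpredictably, every learner must query most of the pool to find them. The useful goal is then to find nearly all positives within a budget. The analysis of Section 3 no longer applies, because prefixes are never finished. A different sampling step handles this case.

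> **Algorithm 2: Probability Matching**
>
> **Inputs:** pool $X$, prior.
>
> Repeat while $Z=\sum_{i\text{ unqueried}}p_i$ is positive:
>
> 1. *Greedy step.* If some unqueried $i$ has $p_i>1/8$, query any such $i$.
> 2. *Matching step.* Otherwise, query the unqueried index $i$ with probability $p_i/Z$.

For the analysis, designate a hidden subset $O$ of the positives as *outliers*, in any way that keeps the marked examples exchangeable. The other positives are *inliers*.

**Theorem 5 (Budgeted search with outliers).** Suppose Assumption 1 holds, and let $w\ge1$ and $\epsilon\ge0$. Suppose that for each $m\le n$, some learner on pools of size $m$ stops on its own, never makes more than $w$ negative queries, and misses at most $\epsilon m$ inliers in expectation. Stop Algorithm 2 after $t\ge c\,wL^4$ matching steps, where $c$ is an absolute constant. Then it makes at most $t+8\,\mathbb E\sum_iY_i$ queries in expectation, and the expected number of positives it misses is at most
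$$4\,\mathbb E|O|+16L\epsilon n+n^{-2}.$$

The query rule does not use $w$, $\epsilon$ or $O$, so a single run meets the guarantee at every budget. With $O=\emptyset$, this is a polylogarithmic bicriteria guarantee for Bayesian active search under an arbitrary prior, measured against all pool sizes up to $n$.

The proof tracks the entropy of the labels in random sub-pools of every scale. These labels let the benchmark learners predict the remaining inliers. A matching step therefore either has a good chance of finding a positive or is informative about some sub-pool.

## 5. Related Works

Active covering and the excess query cost are due to H. Jiang and Rostamizadeh (2021). Their learners need no prior and use only positive examples, and ours have neither property. Greedy retraining is also the standard method in technology-assisted review (Cormack and Grossman, 2014). Certifying that few positives remain is a separate problem (Anthony and Salehzadeh Nobari, 2026).

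Garnett et al. (2012) derived the Bayes-optimal policy for active search. S. Jiang et al. (2017, 2019) proved hardness of approximation for its budgeted and minimum-cost forms. Those results compare with the optimum on one pool, and Theorem 4 is a counterpart for covering. Both of our lower bounds borrow from these works the idea of hiding a clump of correlated positives.

The closest general upper bound that we know is that of Sabato et al. (2013). When only negative labels are costly, their greedy rule identifies a labeling from a class $\mathcal H$ within a factor $O(\log|\mathcal H|)$ of the optimal worst-case cost. Bayesian greedy guarantees similarly depend on the logarithm of the smallest prior probability (Dasgupta, 2004; Golovin and Krause, 2011). These factors can be polynomial in $n$. By comparing rates, we replace them with $O(\log^2n)$. Devale et al. (2026) study minimax mistake bounds for self-directed apple tasting, where the pool is adversarial and a missed positive costs a single mistake.

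Posterior sampling goes back to Thompson (1933). Kandasamy et al. (2018) compare a myopic version with the optimal design policy under adaptive submodularity, which we do not assume.

Several ingredients of our proofs are classical. Lemma 1 bounds mistakes by information gain, in the manner of Haussler, Kearns and Schapire (1994). Lemma 3 uses the leave-one-out symmetry of Haussler, Littlestone and Warmuth (1994) and of conformal prediction (Vovk et al., 2005). Wiener et al. (2015) likewise bound a label complexity by a maximum over smaller sample sizes. The proof of Theorem 5 follows the information-theoretic analysis of Russo and Van Roy (2016, 2022), with random sub-pools as the learning targets.

## 6. Conclusion

Active covering at the Bayes-optimal rate reduces to posterior sampling, at a cost of $O(\log^2n)$ in general and $O(\log n)$ for polynomial rates. Greedy querying after a random initial sample does not have this property. We do not know whether the logarithmic factors are necessary, or whether an efficient learner can avoid the entropy term of Theorem 2 when the overlap depends on the support. We have not evaluated the algorithms empirically.

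# Appendix

## A. Proofs

The *history* consists of $X$ and the queries and answers so far. We write $h$ for binary entropy and $\mathrm{kl}$ for binary relative entropy. For $a>0$, the inequality $\ln x\le x-1$ gives
$$h(p)\le p\ln(1/p)+p\le p\ln(1/a)+a. \tag{1}$$

### A.1 Proofs for Section 2

**Proof of Theorem 1.** Let $k=2^\ell$ be large and $n=\lceil4k^4\ln k\rceil$. Identify $[k]$ with $\{0,1\}^\ell$. Draw $b_1,\dots,b_k\in[k]$ and $c^*\in[4k]$ uniformly and independently. Features are i.i.d., independent of these variables, and of three kinds.

- *Drawers* $(a,b)\in[k]^2$ have mass $k^{-4}$ each. Drawer $(a,b)$ belongs to row $a$, and is positive iff $b=b_a$.
- *Cells* $(c,a,i,e)\in[4k]\times[k]\times[\ell]\times\{0,1\}$ have mass $\mu=1/(8k^3\ell)$ each, and $1/k$ in total. Such a cell belongs to chest $c$, and is positive iff $c=c^*$ and bit $i$ of $b_a$ equals $e$.
- One *blank* feature has the remaining mass and is always negative.

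*Upper bound on $\mathrm{OPT}(m)$.* Query the cell examples in pool order until one is positive or none is left. Given the hidden variables, each is positive independently with probability $1/(8k)$, so this costs at most $8k$ in expectation. If a positive appears, query the rest of its chest, skipping copies of known negatives. This costs at most $k\ell$.

If all $b_a$ are now determined, query only the positive drawers. Otherwise query all drawers, again skipping copies of known negatives. For $m\le6\mu^{-1}\ln k$, the expected number of drawer examples is $m/k^2=O(k\log^2k)$. For larger $m$, all $k\ell$ positive cells appear except with probability $k\ell\cdot k^{-6}$, and the drawers never cost more than $k^2$. Thus $\mathrm{OPT}(m)=O(k\log^2k)$ for every $m$.

*Lower bound for the greedy learner.* Suppose $m_0\ge k^2/4$. With probability $1-o(1)$, at least half of the first $k^2/4$ queries are blank and a positive remains afterwards. So $\mathbb E[C]=\Omega(k^2)$.

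Now suppose $m_0<k^2/4$. Let $\Gamma$ be the event that every drawer appears in the pool, and that the initial sample contains no drawer, at most $k$ cell examples, and nothing from chest $c^*$. Markov's inequality and a union bound give
$$\Pr(\Gamma)\ge1-k^{-2}-\tfrac14-\tfrac14-\tfrac1{16}\ge\tfrac13 .$$
The event $\Gamma$ is independent of $(b_1,\dots,b_k)$.

On $\Gamma$, as long as only drawers have been queried after the initial sample, at least $3k$ chests are untouched. Every cell then has posterior probability at most $1/(3k)$. A row whose positive has not been found contains an unqueried drawer of probability at least $1/k$. So the learner queries only drawers until it has found a positive in every row.

Given everything except $b_a$, the learner tries the drawers of row $a$ in a fixed order until it succeeds. This costs $(k-1)/2$ on average. Hence $\mathbb E[C]\ge k(k-1)/6$. ∎

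### A.2 Proofs for Section 3

We first relate the excess query cost to two other quantities. Let a learner continue until it has queried its whole pool. Let $U$ be the number of points of $S$ queried after time $Q$. Let $Q^-$ be the time of the second-to-last positive, or $0$ if there are fewer than two positives, and put $G=Q-Q^-$.

**Lemma 4.** Under Assumption 2, every learner on a pool of size $m\le n$ satisfies
$$\mathbb E[W+U]\le\mathbb E[C]+2/\lambda-2,\qquad \mathbb E[G]\le\mathbb E[C]+2/\lambda .$$

*Proof.* We have $C=W-U$. Let $U'$ be the number of points of $S$ queried after time $Q^-$. Then $W+U=C+2U$ and $G\le W+U'-U=C+U'$.

Condition on $X$, $S$ and the learner's randomness, and list the labels of the points of $S$ in the order queried. By Assumption 2, each is $1$ with probability at least $\lambda$ given the earlier ones. So the list can be coupled to dominate an i.i.d. Bernoulli($\lambda$) list of the same fixed length.

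Now $U$ is the length of the longest suffix with no $1$, and $U'$ is the length of the longest suffix with at most one $1$. Both are decreasing functions of the list. Reading the i.i.d. list backwards gives $\mathbb E[U]\le1/\lambda-1$ and $\mathbb E[U']\le2/\lambda-1$. ∎

**Proof of Lemma 1.** Extend the run past time $Q$, until the posterior probability of an unqueried positive is zero. This can only increase $M$.

Let $I_t$ be the $t$-th query. Let $\bar p_t$ be the probability that its label is $1$ given the history and $I_t$, and let $q_t$ be the same probability given also $S$. Given the history, $I_t$ is independent of the data. So $\bar p_t=p_{I_t}$, and the chain rule gives
$$\mathbb E\sum_t\mathrm{kl}(q_t,\bar p_t)=I(S;\text{all queries and answers}\mid X)\le H .$$

At a greedy step outside $S$, we have $q_t=0$ and $\bar p_t\ge\lambda/4$, so $\mathrm{kl}(q_t,\bar p_t)\ge\lambda/4$. At a sampling step inside $S$, we have $q_t\ge\lambda$ by Assumption 2, and $\bar p_t\le\lambda/2$. Then
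$$\mathrm{kl}(q_t,\bar p_t)\ge q_t\ln(q_t/\bar p_t)-q_t+\bar p_t\ge\lambda(\ln2-\tfrac12)\ge\lambda/6 .$$
All other terms of the sum are nonnegative. ∎

**Proof of Lemma 2.** Run a deterministic optimal learner. Let $E$ be the symmetric difference between $S$ and the set of its first $Q$ queries, so that $|E|=W+U$.

Given $X$, $\xi$, $Q$ and $E$, we can replay these queries: a queried point $i$ has label $0$ if $i\in E$, and label $\xi_i$ otherwise. We then recover $S$ from $E$. By Assumption 3 and (1) with $a=1/n$,
$$H=H(S\mid X,\xi)\le H(Q)+\sum_ih(\Pr(i\in E))\le\ln(n+1)+1+\mathbb E|E|\ln n\le L(2+\mathbb E|E|).$$
Lemma 4 gives $2+\mathbb E|E|\le R(n)$. ∎

**Proof of Lemma 3.** Let $B_m$ shuffle a pool of size $m$ uniformly at random and then run a deterministic optimal learner. By exchangeability, $B_m$ is optimal. Use independent shuffles for different $m$, and let $\omega$ collect them.

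Run $B_m$ on examples $1,\dots,m$ until all are queried. Let $a$ be the time at which it queries example $m$. Let $b$ be the last time at which it queries a positive other than example $m$, or $0$ if there is none. Define
$$r_m=\max(a-b,0),\qquad \kappa_m=\begin{cases}0&\text{if }r_m=0,\\ 1+\lfloor\log_2(m/r_m)\rfloor&\text{if }r_m\ge1.\end{cases}$$

To compute $r_m$, simulate $B_m$ until it asks for $Y_m$. If a positive among the first $m-1$ examples is still unqueried, then $r_m=0$. Otherwise $b$ has already been seen. So $r_m$ and $\kappa_m$ are functions of $(\omega,X,Y_1,\dots,Y_{m-1})$.

By exchangeability, the shuffled pool is independent of the shuffle. Hence $a$ is uniform on $[m]$ and independent of the sequence of pairs $(s,Y)$ in query order. That sequence determines $Q$, $W$ and $G$ for this run. There are three cases:

- If $a<Q$, then $r_m=0$.
- If $a=Q$, then $Y_m=1$ and $r_m=G\ge1$.
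- If $a>Q$, then $Y_m=0$ and $r_m=a-Q$.

Together with Lemma 4, this gives
$$\Pr(r_m=0,\ s_m=0)=\frac{\mathbb E[W]}m\le\frac{R(m)}m,\qquad \mathbb E[Y_mr_m]=\frac{\mathbb E[G]}m\le\frac{R(m)}m. \tag{2}$$
Summing the first bound over $m$ gives $\mathbb E|A_0|\le\Phi$.

Now fix $i<j$. Because $B_j$ shuffles its input, the conditional law of $(r_j,Y_j)$ given the data is symmetric in examples $1,\dots,j-1$. So examples $1,\dots,i$ remain exchangeable given $(r_j,Y_j)$, and the shuffle of $B_i$ remains independent of them. The same three cases, applied under this conditional law, show that for all $u\ge0$,
$$\Pr(Y_i=0,\ 1\le r_i\le u\mid r_j,Y_j)\le u/i. \tag{3}$$

If $\kappa_i=\kappa_j\ge1$, then $r_i\le2ir_j/j$. Counting the positive and the negative members of $A_1$ separately,
$$|A_1|\le\sum_jY_j\,\mathbb 1[r_j\ge1]\Big(1+\sum_{i<j}\mathbb 1\big[Y_i=0,\ 1\le r_i\le2ir_j/j\big]\Big).$$
By (3), the inner sum has conditional expectation at most $2r_j$. By (2), $\mathbb E|A_1|\le3\sum_j\mathbb E[Y_jr_j]\le3\Phi$. ∎

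**Proof of Theorem 2.** Take $\omega$ from Lemma 3, independent of both the data and the algorithm's randomness. Give each index the charge
$$\phi(i)=4\cdot\mathbb 1[i\in S\cup A_0]+4L\cdot\mathbb 1[i\in A_1].$$

Consider a sampling step. Condition on the history, on $\omega$, and on the event that an unqueried positive remains. Let $I$ be the queried index and $J$ the true first unqueried positive. By the definition of the step, $I$ and $J$ are independent and have the same law.

Let $\hat Y$ agree with the observed labels and be zero elsewhere. Let $\hat\kappa_i$ be the grade computed from $(\omega,X,\hat Y_1,\dots,\hat Y_{i-1})$. These grades are fixed by our conditioning. Since $\hat Y_j=Y_j$ for every $j<J$, we have $\hat\kappa_i=\kappa_i$ for every $i\le J$.

Let $x_c=\Pr(\hat\kappa_J=c)$. By symmetry,
$$\Pr(\hat\kappa_I=\hat\kappa_J=c,\ I\le J)\ge x_c^2/2. \tag{4}$$
On this event $\kappa_I=\kappa_J=c$ and $Y_J=1$. So $I\in S\cup A_0$ if $c=0$, and $I\in A_1$ if $c\ge1$. The events are disjoint for different $c$. By Cauchy–Schwarz, the conditional expectation of $\phi(I)$ is at least
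$$2x_0^2+2L\sum_{c=1}^Lx_c^2\ \ge\ 2x_0^2+2(1-x_0)^2\ \ge\ 1. \tag{5}$$

Let $T$ be the number of sampling steps up to time $Q$. Write $M=M_g+M_s$ for the greedy and sampling mistakes. No point is queried twice, so the total charge of the sampling steps is at most $4M_s+4|A_0|+4L|A_1|$. Summing (5) over the steps and using Lemma 3,
$$\mathbb E[T]\le4\,\mathbb E[M_s]+4\Phi+12L\Phi .$$
Finally, $W\le M_g+T$. Hence $\mathbb E[W]\le4\,\mathbb E[M]+16L\Phi$, and Lemma 1 completes the proof. ∎

**Proof of Corollary 1.** Combine Theorem 2 and Lemma 2 with the bounds $\sum_{m\le n}1/m\le L$ and $\sum_{m\le n}m^{\beta-1}\le n^\beta/\beta$. ∎

**Proof of Theorem 3.** Let $\pi$ be the mixture, let $\mathcal E$ be the event that it selects $\nu$, and let $B$ be the expression in parentheses in the theorem.

In the proof of Lemma 1, compute $q_t$ under $\nu$ and $\bar p_t$ under $\pi$. The sum $\mathbb E_\nu\sum_t\mathrm{kl}(q_t,\bar p_t)$ now has two parts. One is the mutual information under $\nu$, which is at most $H$. The other is the relative entropy between the laws of the run under $\nu$ and under $\pi$, conditional on $X$. By the chain rule and data processing, it is at most $\mathrm{KL}(\nu\|\pi)\le\ln(1/\gamma)$. So
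$$\mathbb E_\nu[M]\le6(H+\ln(1/\gamma))/\lambda\le B/4 .$$

On the event $\{T\ge t\}$, let $\alpha_t$ be the $\pi$-probability of $\mathcal E$ given the history before the $t$-th sampling step and given that a positive remains. The law of $I$ at this step is at least $\alpha_t$ times the conditional law of $J$ under $\nu$. So, with the grades built for $\nu$, the lower bounds (4) and (5) hold with an extra factor $\alpha_t$. Summing the charges,
$$\sum_t\mathbb E_\nu\big[\alpha_t\mathbb 1[T\ge t]\big]\le4\,\mathbb E_\nu[M]+16L\Phi\le B .$$
We also have
$$\mathbb E_\nu\big[\alpha_t^{-1}\mathbb 1[T\ge t]\big]=\gamma^{-1}\,\mathbb E_\pi\big[\mathbb 1_{\mathcal E}\,\alpha_t^{-1}\mathbb 1[T\ge t]\big]\le\gamma^{-1}.$$

Cauchy–Schwarz, applied for each $t$, gives $\sum_t\Pr_\nu(T\ge t)^2\le B/\gamma$. The terms are nonincreasing, so $\Pr_\nu(T\ge t)^2\le B/(\gamma t)$. Thus $T\le4B/(\gamma\delta^2)$ except with probability $\delta/2$. By Markov's inequality, $M\le B/(2\delta)$ except with probability $\delta/2$. The claim follows from $C\le M+T$. ∎

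**Proof of Theorem 4.** Let $N=k^4$. There are $k$ rows, each row has $N$ chests, and each chest has cells $(i,e)\in[N]\times\{0,1\}$. Features are uniform on these $2k^9$ cells. All cells appear in the pool except with probability $2k^9e^{-k/2}=o(1/n)$, and we work on this event.

Row $a$ has an independent uniform hidden value $z_a=(c_a,u_a)\in[N]\times\{0,1\}^{k^2}$, and a word $v_a\in\{0,1\}^N$. Cell $(i,e)$ of chest $c$ in row $a$ is positive iff $c=c_a$ and $v_a(i)=e$. A prior is specified by a row $a^*$ and tables $F,F_1,\dots,F_k$, through
$$v_{a^*}=F(z_1,\dots,z_k),\qquad v_a=F_a(u_a)\quad(a\ne a^*).$$
Choose $a^*$ and the tables uniformly at random.

The input of $F$ has at most $2k^3$ bits, so $F$ is injective except with probability $2^{4k^3-k^4}$. When it is injective, a learner that knows the prior finds $c_{a^*}$ with two queries per chest, reads $v_{a^*}$, and inverts $F$. So $R(n)\le4N$.

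Say that row $a$ is *opened* when a cell of chest $c_a$ is first queried. Let the learner run through the whole pool. Consider first an *ideal experiment*, in which $v_{a^*}=F_{a^*}(u_{a^*})$ both for the labels and for the posterior draws. There the run is independent of $a^*$.

Until row $a$ is opened, all answers in that row are zero, and nothing else seen by the learner depends on $c_a$. So the number of wrong chests tried before opening it is uniform on $\{0,\dots,N-1\}$. By Markov's inequality, with probability at least $0.9$, at most $k/4$ rows have this number below $N/100$. Independently, with probability $1/2$, row $a^*$ is among the last $k/2$ rows opened. With probability at least $0.45$, the learner therefore makes at least $kN/400$ negative queries before opening $a^*$.

We now couple the real and ideal experiments until $a^*$ is opened. In both, a posterior draw can be produced by rejection:

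1. For each $a\ne a^*$, draw $z_a$ from its prior conditioned on the answers in row $a$.
2. Draw $z_{a^*}$ uniformly and compute $v_{a^*}$.
3. Accept if the result agrees with the answers in row $a^*$.

Some chest of row $a^*$ is untouched, so each proposal is accepted with probability at least $1/N$. Except with probability $2^{-k}$, there are at most $N4^k$ proposals in total. Their values of $u_{a^*}$ are then distinct except with probability $N^216^k2^{-k^2}$. While these values are distinct, each proposed $v_{a^*}$ is a fresh uniform word in both experiments. So the two runs agree until $a^*$ is opened, except with probability $o(1)$.

In the real experiment, with probability at least $1/3$, the table $F$ is thus injective and $C\ge kN/400$. By averaging, some prior with injective $F$ has $\mathbb E[C]\ge kN/1200\ge kR(n)/4800$. ∎

### A.3 Proofs for Section 4

**Proof of Theorem 5.** Each greedy step finds a positive with conditional probability above $1/8$. This gives the bound on the number of queries.

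*Sub-pools.* Let $P$ be the set of positives, $K=L+3$, and $\Lambda=32wK$. For $k=0,\dots,K$, let $V_k$ contain each index independently with probability $\rho_k=2^{-k}$. These sets and the seeds of the benchmark learners are independent of the data and of Algorithm 2.

For $k\ge1$, let $D_k$ be the set of indices $i$ such that the benchmark learner, run on the pool $V_k\cup\{i\}$, queries $i$. Whether $i\in D_k$ is determined by $X$, $V_k$, the seeds and the labels of $V_k\setminus\{i\}$.

Given the data, $\rho_k\Pr(i\in D_k)$ is the probability that the benchmark learner run on $V_k$ queries $i$. The hypotheses and exchangeability therefore give
$$\rho_k\,\mathbb E\big[\,|D_k\setminus P|\ \big|\ \text{data}\big]\le w,\qquad \mathbb E\,|(P\setminus O)\setminus D_k|\le\epsilon n. \tag{6}$$
Let $\Delta=\bigcup_{k=1}^K(P\setminus D_k)$. Then $\mathbb E|\Delta|\le d$, where $d=\mathbb E|O|+K\epsilon n$.

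*Potential.* A subscript $t$ denotes the posterior just before the $t$-th matching step, or the final posterior if the run has ended. Define
$$\Psi_t=\sum_{k=0}^K\rho_k^{-1}H_t(Y_{V_k}\mid V_k).$$
Subadditivity of entropy and (1) with $a=n^{-3}$ give
$$0\le\Psi_t\le(K+1)(3Z_t\ln n+n^{-2}). \tag{7}$$
Greedy steps cannot increase the potential in expectation. So, when $Z_t>0$,
$$\Psi_t-\mathbb E_t[\Psi_{t+1}]\ge\sum_{i\text{ unqueried}}\ \sum_{k=0}^K\frac{p_i}{Z_t\rho_k}\,I_t(Y_{V_k};Y_i\mid V_k). \tag{8}$$

*Progress in one step.* For each $i$ we keep at most one term of the inner sum. Recall that $p_i\le1/8$.

If $p_i\Lambda/Z_t\ge1$, keep $k=0$. Since $V_0=[n]$, this term is at least $h(p_i)/\Lambda\ge p_i/\Lambda$.

If $p_i\Lambda/Z_t<2^{-K}$, keep nothing. Since $2^K\ge8n$, these $p_i$ sum to at most $Z_t/8$.

Otherwise keep the $k\ge1$ with $\rho_k\le p_i\Lambda/Z_t<2\rho_k$. For binary variables $A$ and $B$, the Donsker–Varadhan inequality with test function $AB$ gives
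$$I(A;B)\ge\mathbb E[AB]-\ln\big(1+(e-1)\,\mathbb E[A]\,\mathbb E[B]\big)\ge\mathbb E[AB]-2\,\mathbb E[A]\,\mathbb E[B].$$
Apply this to $A=\mathbb 1[i\in D_k]$ and $B=Y_i$. By data processing, $\Lambda$ times the kept term is at least
$$(1-2p_i)\Pr\nolimits_t(i\in D_k\cap P)-2p_i\Pr\nolimits_t(i\in D_k\setminus P)\ \ge\ \tfrac34\big(p_i-\Pr\nolimits_t(i\in\Delta)\big)-\frac{4\rho_kZ_t}{\Lambda}\Pr\nolimits_t(i\in D_k\setminus P).$$

Sum over $i$. By the first bound in (6), the last terms total at most $4KwZ_t/\Lambda=Z_t/8$. Since $\frac34\cdot\frac78-\frac18\ge\frac12$, inequality (8) becomes
$$\Psi_t-\mathbb E_t[\Psi_{t+1}]\ge\frac{Z_t/2-\mathbb E_t|\Delta|}{\Lambda}. \tag{9}$$
This also holds when $Z_t=0$.

*Halving.* Let $z_t=\mathbb E[Z_t]$. This is the expected number of unqueried positives, so it is nonincreasing in $t$. Suppose that $z_{t+j}>\max(z_t/2,\ 4d+n^{-2})$. By (9), each of the $j$ intervening steps lowers $\mathbb E[\Psi]$ by at least $z_t/(8\Lambda)$. By (7), $\mathbb E[\Psi_t]\le(K+1)(3\ln n+1)z_t$. Hence
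$$j\le8\Lambda(K+1)(3\ln n+1)=O(wL^3).$$
So $z_t$ halves every $O(wL^3)$ steps until it is at most $4d+n^{-2}$. Since $z_1\le n$, at most $3L$ halvings are needed. The theorem follows from $K\le4L$. ∎
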